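# How Many Buckets Does a Cluster Need? Euclidean Hashing and the Wills Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering algorithms based on locality sensitive hashing need each cluster to land in few buckets. We ask how few are possible for a cluster $C$ of a given shape. For data-independent hashing, we show that the answer is governed by the Wills functional $W$ of convex geometry. Suppose that points of $\mathbb R^d$ at distance at least $R$ collide with probability at most $q$, and let $\lambda=\sqrt{8\ln(1/q)}/R$. Ball carving sends every finite $C$ to at most $W=W(\lambda C)$ buckets in expectation, up to a factor $O((1+\ln W)^2)$. Conversely, if $q$ is small and $d\gg\ln(|C|/q)$, every such hash sends some 1-Lipschitz copy of $C$ to at least $\min\{W^{1-\varepsilon},q^{-\delta(\varepsilon)}\}$ buckets in expectation. The copy is nearly isometric when $\operatorname{diam}C\ll R$. Thus, in the range $1\ll\ln W\ll\ln(1/q)$, a single hash achieves the optimal exponent, including its leading constant, for all shapes at once. The same holds for partitions into parts of diameter $R$, with $\ln(1/q)$ replaced by $d/2$, provided $d\gg\ln|C|$.

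## 1 Introduction

Locality sensitive hashing (LSH) is usually judged by what it does to pairs of points. In clustering, what matters is what it does to a whole set. In their distributed $k$-means algorithm, Bhaskara and Wijewardena [BW18] hash $n$ points so that a cluster of diameter $\sigma$ receives $O(1)$ distinct hash values in expectation (their Lemma 3), while the buckets have diameter $O(\sigma\log n\log\log n)$ with high probability. The number of values per cluster determines how many bins their algorithm needs.

Their proof replaces the cluster by a ball that contains it. The bounds for *consistent hashing*, which studies the same count, are likewise stated for all sets of a given diameter. However, a segment and a simplex of equal diameter are very different objects to hash. This leads to the following question.

*Given the shape of a cluster, what is the smallest number of buckets that a hash can guarantee for it? Does it help to design the hash for that shape?*

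We determine this number over a wide range of parameters, and find that in this range knowing the shape does not improve the exponent.

### 1.1 Our results

A *hash* on $\mathbb R^d$ is a random function $h$ into a countable set, jointly measurable in the point and the randomness. For $R>0$ and $0\le q\le 1/2$, it is *$(R,q)$-separating* if
$$\Pr[h(x)=h(y)]\le q\quad\text{whenever }|x-y|\ge R.$$
In LSH one usually takes $q=1/\mathrm{poly}(n)$. The case $q=0$ includes all random partitions into parts of diameter less than $R$. We treat the two cases together by setting
$$L=\begin{cases}\ln(1/q),&q>0,\\ d/2,&q=0,\end{cases}\qquad\qquad\lambda=\frac{\sqrt{8L}}{R}.$$

Let $\varphi$ be the standard Gaussian density. The *Wills functional* of a finite set $C$ is
$$W(C)=\int\max_{x\in C}\varphi(y-x)\,dy.$$
For a convex body $C$, this integral is the sum of the intrinsic volumes of $C/\sqrt{2\pi}$ [Had75]. Throughout, $K$ denotes an absolute constant whose value may change between occurrences.

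**Theorem 1.** For every $d\ge4$, $R>0$ and $0\le q\le1/2$, ball carving gives an $(R,q)$-separating hash on $\mathbb R^d$ with the following property. For every finite $C\subset\mathbb R^d$, writing $W=W(\lambda C)$,
$$\mathbb E|h(C)|\le\min\{K\,W(1+\ln W)^2,\ W^K\}.$$

Our main result is a matching lower bound for each shape. A hash can be tailored to one placement of a cluster, so the bound concerns a copy of $C$.

**Theorem 2.** For every $\varepsilon\in(0,1/2]$ there is $\delta>0$ such that the following holds. Let $h$ be an $(R,q)$-separating hash on $\mathbb R^d$, and let $C$ be a finite subset of a Euclidean space. Assume that $L\ge1/\delta$, that $d\ge(\ln|C|)/\delta$, and, if $q>0$, that $d\ge L/\delta$. Then there is a map $f:C\to\mathbb R^d$ with
$$(1-\varepsilon)\min\{|x-y|,\delta R\}\le|f(x)-f(y)|\le|x-y|\qquad(x,y\in C)\tag{1}$$
such that
$$\mathbb E|h(f(C))|\ge\min\{W(\lambda C)^{1-\varepsilon},\ e^{\delta L}\}.$$

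For fixed $d,R,q$, define
$$N(C)=\inf_h\ \sup_f\ \mathbb E|h(f(C))|,$$
where $h$ ranges over $(R,q)$-separating hashes and $f$ over 1-Lipschitz maps $C\to\mathbb R^d$. This is the best guarantee available to a designer who knows the distances in $C$ as upper bounds on those in the cluster.

**Corollary 1.**

(a) Along any sequence of instances with $W(\lambda C)\to\infty$, $\ln W(\lambda C)=o(L)$, $\ln|C|=o(d)$, and $L=o(d)$ if $q>0$,
$$N(C)=W(\lambda C)^{1+o(1)}.$$

(b) For every $0<q\le1/2$, every finite $C$ and every $d\ge K(L+\ln|C|)$,
$$\ln N(C)=\Theta\big(\min\{\ln W(\lambda C),\ \ln(1/q)\}\big).$$

Next, let $N(m,\sigma)$ be the best bound on $\mathbb E|h(C)|$ that one $(R,q)$-separating hash can give for all clusters with at most $m$ points and diameter at most $\sigma$.

**Corollary 2.** Let $c=R/\sigma$ and $I=2L/c^2$. Set $\kappa=2\sqrt{I\ln m}-I$ if $\ln m\ge I$, and $\kappa=\ln m$ otherwise. If $\kappa\to\infty$, $\kappa=o(L)$, $\ln m=o(d)$, and $L=o(d)$ if $q>0$, then
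$$\ln N(m,\sigma)=(1+o(1))\,\kappa.$$

For example, take $q=1/n$, $d\gg\ln n$ and $1\ll c\ll\sqrt{\ln n}$. Then clusters of $n$ points need $n^{(2\sqrt2+o(1))/c}$ buckets, and clusters of $m=n^{2/c^2}$ points need $m^{1-o(1)}$ buckets. The second statement holds even though every pair in the cluster can be made to collide with probability $m^{-1/2-o(1)}$ [AI06].

Finally, we locate the point at which a cluster stops breaking up, which is the regime of [BW18]. Let $w(C)=\mathbb E\max_{x\in C}\langle g,x\rangle$ be the Gaussian width, where $g$ is a standard Gaussian vector.

**Corollary 3.** Suppose that $q>0$, $L\ge K$ and $d\ge K(L+\ln|C|)$. Then $N(C)\le3/2$ if $R\ge K\sqrt L\,w(C)$, and $N(C)>3/2$ if $R\le\sqrt L\,w(C)/K$.

The largest width of $m\ge 2$ points of diameter $\sigma$ is $\Theta(\sigma\sqrt{\ln m})$. For $q=1/\mathrm{poly}(n)$, the threshold is therefore $R/\sigma=\Theta(\sqrt{\log m\log n})$. In particular, for $m=n$ the ratio in [BW18] is within a factor $O(\log\log n)$ of this threshold.

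Our results concern the number of buckets, and we make no claim about evaluation time. The lower bound does not apply to hashes that see the data. We also leave open the leading constant when $\ln W$ is comparable to $L$, or when $d$ is comparable to $\ln|C|$ or $\ln(1/q)$.

### 1.2 Related work

**Counting buckets.** Ball carving was used in [CCG+98] and [AI06]. The closest results to ours concern sparse partitions and consistent hashing [JLN+05, CFJ+22]. For parts of diameter $R$ and balls of radius $R/\Gamma$ in $\mathbb R^d$, Filtser [Fil24] proves an upper bound $\tilde O(d)e^{O(d/\Gamma)}$ and a lower bound $(1+\frac1{2\Gamma})^d$. The lower bound also holds in expectation; see [FJL+25]. Bhore et al. [BFO+26] obtain $e^{O(\mathrm{ddim}/\Gamma)}$ in expectation for metrics of doubling dimension $\mathrm{ddim}$. These results determine the exponent up to a constant factor for full-dimensional balls. Theorems 1 and 2 give its leading constant, in the range of Corollary 1(a), for every shape with $e^{o(d)}$ points. They also allow far points to collide.

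**Lower bounds for LSH.** The bounds of [MNP07, OWZ14] concern pairs of points. We use the log-convexity idea of [OWZ14] in Section 5. The spread of the random neighbors of a point across buckets is studied in [Pan06, PTW10, ALRW17]. Such neighbors form roughly a simplex, which is one of the shapes covered here.

**The Wills functional.** Vitale [Vit96] related $W$ to Gaussian processes. Mourtada [Mou23] related it to universal coding and proved that it decreases under contractions. Expressions of the same form describe high maxima of Gaussian processes in the work of Pickands [Pic69]. Our Lemmas 3 and 4 are dimension-free estimates in the spirit of his method. Our main external tool is Neeman's many-point version of Borell's noise stability theorem [Nee14].

## 2 Notation and preliminaries

Clusters are finite and nonempty. We write $B(x,r)$ for a closed ball, and $\bar\Phi(a)$ for the probability that a standard normal variable exceeds $a$. The definition of $W$ gives
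$$W(C)=\mathbb E\exp\Big(\max_{x\in C}\big(\langle g,x\rangle-|x|^2/2\big)\Big).\tag{2}$$
Thus $W$ does not depend on the ambient dimension. It is invariant under isometries, monotone under inclusion and subadditive under unions. It also satisfies $1\le W(C)\le|C|$ and $W(A\times B)=W(A)W(B)$.

**Lemma 1.**

(a) If $f$ is 1-Lipschitz, then $W(f(C))\le W(C)$.

(b) We have $\ln W(C)\le w(C)$. If $C$ lies in a ball of radius $r$, then $w(C)\le\ln W(C)+r^2/2$.

(c) If $W(C)\le7/4$, then $\operatorname{diam}C+w(C)\le K(W(C)-1)$.

(d) If $a\ge1$, then $W(aC)\le W(C)^{a^2}$.

*Proof.* Part (a) is [Mou23, Theorem 4.1]. The first inequality of (b) is from [McM91, Vit96], and the second is Jensen's inequality in (2). For (c), two points at distance $D$ have $W=2-2\bar\Phi(D/2)$. This bounds the diameter, and (b) then bounds the width.

For (d), let $F(y)=\max_x(\langle y,x\rangle-|x|^2/2)$, so that $W(aC)=\mathbb E\,e^{a^2F(g/a)}$. Let $U$ be the Gaussian noise operator with correlation $1/a$. Since $F$ is convex, $F(y/a)\le UF(y)$. Nelson's inequality [Nel73] states that $\|Uu\|_{p'}\le\|u\|_p$ when $p>1$ and $p'-1=a^2(p-1)$. Apply it to $u=e^{F/p}$, and use $Ue^{F/p}\ge e^{UF/p}$, to get
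$$\mathbb E\,e^{(p'/p)UF}\le(\mathbb E\,e^F)^{p'/p}.$$
Letting $p\to\infty$ proves (d). (Dilations of $W$ are also studied in [Mou23, Section 5.3].) ∎

We use the following result as a black box.

**Neeman's theorem** [Nee14, Theorem 1.4]. Let $Z_1,\dots,Z_m$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E Z_iZ_j^{\mathsf T}=m_{ij}I_d$, where all $m_{ij}\ge0$. Let $A_1,\dots,A_m$ be measurable sets, and let $H_i=\{z:z_1<a_i\}$ have the same Gaussian measure as $A_i$. Then
$$\Pr[Z_i\in A_i\text{ for all }i]\le\Pr[Z_i\in H_i\text{ for all }i].$$

In Sections 3–7 we rescale space so that $\lambda=1$, that is, $R^2=8L$.

## 3 Proof of Theorem 1

Centers arrive in $\mathbb R^d$ over time as a Poisson process, at rate one in each ball of radius $\sqrt d$. The hash value of $x$ is the first center within distance $\sqrt d$ of $x$.

If $|x-y|\ge R$, then $B(x,\sqrt d)\cap B(y,\sqrt d)$ lies in a ball of squared radius $(d-R^2/4)_+$. Hence
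$$\Pr[h(x)=h(y)]\le\big(1-R^2/(4d)\big)_+^{d/2}.$$
This is at most $e^{-R^2/8}=e^{-L}$, and it is zero when $L=d/2$. So $h$ is $(R,q)$-separating in both cases.

Fix $C$ and write $W=W(C)$. Let
$$v(r)=\frac{\operatorname{vol}\bigcup_{x\in C}B(x,r)}{\operatorname{vol}B(0,r)},$$
and let $T$ be the time at which the last point of $C$ receives its value. Every value in $h(C)$ is a center that arrives by time $T$ within distance $\sqrt d$ of $C$. Such centers arrive at rate $v(\sqrt d)$, and $T$ is a stopping time. Wald's identity gives
$$\mathbb E|h(C)|\le v(\sqrt d)\,\mathbb ET.\tag{3}$$

**Claim 1.** $v(\sqrt d)-1\le K(W-1)$.

*Proof of claim.* The quantity $v(r)$ is the sum, over $x\in C$, of the fraction of $B(x,r)$ inside the Voronoi cell of $x$. Each cell is star-shaped about its point, so $v$ is nonincreasing (a classical observation of Kneser). The Gaussian density is a mixture of uniform densities on balls $B(0,r)$ with $r^2\sim\chi^2_{d+2}$. Splitting the integral defining $W$ over the Voronoi cells therefore gives $W=\mathbb Ev(r)$. Since $v\ge1$,
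$$W-1\ge\Pr[\chi^2_{d+2}\le d]\,\big(v(\sqrt d)-1\big).$$
The probability is bounded below by an absolute constant. ∎

It remains to bound $\mathbb ET$. We begin with a bound that suffices when $W$ is close to 1.

**Small clusters.** As in [BW18], we wait for a single ball that contains all of $C$. Assume that $0\in C$. Put $D=\operatorname{diam}C$ and $S(y)=\max_{x\in C}\langle-y,x\rangle\ge0$. For a unit vector $\theta$ and $r\le\sqrt d$, every $x\in C$ satisfies
$$|r\theta-x|^2\le r^2+2\sqrt d\,S(\theta)+D^2.$$
Integrating in polar coordinates, balls that contain $C$ arrive at rate at least
$$\mathbb E_\theta\Big(1-\frac{2\sqrt d\,S(\theta)+D^2}{d}\Big)_+^{d/2}\ge1-\sqrt d\,\mathbb ES(\theta)-\frac{D^2}2\ge1-2w(C)-\frac{D^2}2.$$
Here we used $\mathbb E|g|\ge\sqrt d/2$. Suppose that $W-1$ is below a small absolute constant. Then Lemma 1(c), Claim 1 and (3) give
$$\mathbb E|h(C)|\le1+K(W-1)\le W^K.\tag{4}$$

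**Covering with several balls.** For larger clusters, a single covering ball takes too long to arrive. We let several balls share the work.

**Claim 2.** $\mathbb ET\le K(1+\ell)^2$, where $\ell=\ln W$.

*Proof of claim.* Let $P$ be a maximal 1-separated subset of $C$. The sets $C_p=C\cap B(p,1)$, for $p\in P$, cover $C$. By Lemma 1(b), $w(C_p)\le\ell+1/2$. There is a 1-Lipschitz map from $P$ onto a regular simplex with $|P|$ vertices and unit side, whose width is at least $\sqrt{\ln|P|}/K$. Lemma 1(a,b) therefore gives $\ln|P|\le K(1+\ell)^2$.

Fix $p$, translate so that $p=0$, and define $S$ as above for the set $C_p$. Call a center $y$ *deep* if $|y|^2\le d-2$. Deep centers arrive at rate $(1-2/d)^{d/2}\ge1/4$. Let $y_1,\dots,y_k$ be the first $k$ of them, and let $\bar y$ be their mean. If none of them covers $x\in C_p$, then
$$d<|x-y_i|^2\le d-1-2\langle x,y_i\rangle\quad\text{for all }i.$$
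It follows that $S(\bar y)>1/2$.

Write $y_i=r_ig_i/|g_i|$, where the $g_i$ are independent standard Gaussian vectors, independent of the radii $r_i$. Then $y_i$ is the conditional mean of $(r_i/\mathbb E|g|)\,g_i$ given $r_i$ and $g_i/|g_i|$, and $r_i/\mathbb E|g|\le2$. The function $S$ is convex, nonnegative, positively homogeneous and 1-Lipschitz. For $\beta>0$, Jensen's inequality and Gaussian concentration give
$$\mathbb E\,e^{\beta S(\bar y)}\le\mathbb E\,e^{2\beta S(g)/\sqrt k}\le\exp\Big(\frac{2\beta w(C_p)}{\sqrt k}+\frac{2\beta^2}k\Big).$$
If $k\ge64w(C_p)^2$, taking $\beta=k/16$ yields $\Pr[S(\bar y)>1/2]\le e^{-k/128}$.

The probability that fewer than $k$ deep centers arrive by time $8k$ is at most $e^{-k/4}$. Take $k=\lceil K(1+\ell)^2\rceil$. By a union bound over $P$, all of $C$ is covered by time $8k$ with probability at least $1/2$. Disjoint time intervals are independent, so $\mathbb ET\le16k$. ∎

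The two claims and (3) give $\mathbb E|h(C)|\le KW(1+\ln W)^2$. When $W$ is bounded away from 1, this is at most a constant power of $W$. Otherwise (4) applies. This proves Theorem 1. ∎

## 4 Proof of Theorem 2

The plan is to place a random copy of $C$ in a Gaussian cloud around a point $u$. By Neeman's theorem, a bucket is at least as likely to meet the copy as a half-space that has the same mass in the cloud. A half-space of small mass is hit far more often than its mass suggests, and the ratio is a Wills functional.

We need three lemmas, which are proved in Sections 5–7. The first says that most of a typical cloud lies in buckets of small mass. This is the source of the constant 8 in $\lambda$.

Fix $\eta\in(0,1/40]$ and put $s=\sqrt{\eta L}$. For a cube $Q\subset\mathbb R^d$, the *buckets in $Q$* are the sets $A=h^{-1}(i)\cap Q$ of positive volume. Define
$$\pi_A(u)=\Pr_g\big[u+(s/\sqrt d)\,g\in A\big].$$
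Note that $\sum_A\int\pi_A(u)\,du=\operatorname{vol}Q$.

**Lemma 2.** Let $h$ be $(R,q)$-separating. Suppose that $L$ is large enough in terms of $\eta$ and, if $q>0$, that $d\ge4L/\eta^2$. Then for every cube $Q$,
$$\frac1{\operatorname{vol}Q}\,\mathbb E\sum_A\int\pi_A(u)\,\mathbf 1\big[\pi_A(u)>e^{-(1-4\eta)s^2/2}\big]\,du\le\eta.$$

The second lemma analyzes half-spaces. For a finite set $X$ of unit vectors, let
$$\rho_X(a)=\frac{\Pr[\max_{e\in X}\langle g,e\rangle\ge a]}{\bar\Phi(a)}\ \ge1.$$

**Lemma 3.** The function $\rho_X$ is nondecreasing. If $0<\tau'\le\tau\le2\tau'$ and $y=W(\tau'X)$, then
$$\rho_X(\tau)-1\ge\big(1-4y^3e^{-(\tau-\tau')^2/2}\big)(y-1).$$

The third lemma says that long distances can be shortened at little cost. This lets us fit any set into the cloud.

**Lemma 4.** There is a constant $K_\eta$ such that the following holds. If a map $\psi$ from $C$ to a Euclidean space satisfies
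$$|\psi(x)-\psi(y)|\ge\min\big\{|x-y|,\ K_\eta\sqrt{1+\ln W(C)}\big\}\qquad(x,y\in C),$$
then $W(\psi(C))\ge W(C)^{1-\eta}$.

*Proof of Theorem 2.* Set $\eta=\varepsilon/20$. We choose $\delta_1$ small in terms of $\eta$, and then $\delta\le\delta_1/4$ small in terms of both. Let $m=|C|$. The case $m=1$ is trivial, so assume $m\ge2$.

If $W(C)\le e^{\delta_1L}$, let $C'=C$. Otherwise choose $C'\subset C$ with
$$e^{\delta_1L}-1\le W(C')\le e^{\delta_1L}.$$
This is possible because adding a point raises $W$ by at most 1. In the second case $W(C')^{1-\varepsilon}\ge e^{\delta L}$, since $\delta_1L\ge4$. Let $N$ be the supremum of $\mathbb E|h(f(C))|$ over maps $f$ satisfying (1). In both cases it suffices to prove that $N>W(C')^{1-\varepsilon}$.

**The random copy.** The Gaussian kernel is positive definite. Hence there are distinct unit vectors $e_x\in\mathbb R^m$, for $x\in C$, with
$$\langle e_x,e_y\rangle=\exp\big(-(1-\eta)^2|x-y|^2/(2s^2)\big)>0.$$
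Using $t-t^2/2\le1-e^{-t}\le t$ and the monotonicity of $1-e^{-t}$, we get
$$(1-\eta)^2\min\{|x-y|,\sqrt\eta\,s\}\le s|e_x-e_y|\le(1-\eta)|x-y|.\tag{5}$$
Let $X=\{e_x:x\in C\}$ and $X'=\{e_x:x\in C'\}$. For a $d\times m$ standard Gaussian matrix $G$, define
$$f_{u,G}(x)=u+(s/\sqrt d)\,Ge_x.$$

Call $G$ *good* if $G/\sqrt d$ changes each distance in $X$ by a factor in $[1-\eta,1+\eta]$. The usual chi-square estimate gives $\Pr[G\text{ is bad}]\le m^2e^{-\eta^2d/8}$, which is less than 1. Since $\sqrt\eta\,s=\eta R/\sqrt8\ge\delta R$, the map $f_{u,G}$ satisfies (1) for every $u$ and every good $G$.

We first check that bad matrices contribute little, even if $N$ is very close to 1.

**Claim 1.** There is a function $b(G)$ with $\mathbb Eb(G)\le1+\eta$ such that, for all $u$ and $G$,
$$\mathbb E_h|h(f_{u,G}(C))|\le1+b(G)(N-1).$$

*Proof of claim.* For good $G$, take $b(G)=1$. Let $\Delta=\operatorname{diam}X$. Any fixed good matrix gives a copy of $C$ that has a pair of points at some distance $z\ge s\Delta/2$. Rigid motions preserve (1). Hence every pair in $\mathbb R^d$ at distance $z$ is separated by $h$ with probability at most $N-1$.

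Two points at distance $t$ can be joined by at most $2+t/z$ steps of length exactly $z$. Let $Y$ be the largest factor by which $G/\sqrt d$ stretches a distance in $X$. All distances in $f_{u,G}(C)$ are at most $s\Delta Y$, so each pair in this set is separated with probability at most $(2+2Y)(N-1)$. For bad $G$ we may therefore take $b(G)=m(2+2Y)$.

Since $\mathbb EY^2\le m^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[b(G)\mathbf 1_{G\text{ bad}}\big]\le4m^3e^{-\eta^2d/16}\le\eta.$$
The last step uses $d\ge(\ln m)/\delta$ and $m\ge2$. ∎

Put $\tau=(1-3\eta)s$.

**Claim 2.** $N-1\ge(1-2\eta)\big(\rho_{X'}(\tau)-1\big)$.

*Proof of claim.* Fix $h$, a cube $Q$, a bucket $A$ in $Q$ and a point $u$. Define $a$ by $\bar\Phi(a)=\pi_A(u)$. Apply Neeman's theorem to the vectors $Ge_x$, taking every set to be $\{z:u+(s/\sqrt d)z\notin A\}$. This gives
$$\Pr_G[f_{u,G}(C)\cap A\ne\emptyset]\ge\Pr\Big[\max_{e\in X}\langle g,e\rangle\ge a\Big]\ge\pi_A(u)\,\rho_{X'}(a).$$

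We have $\tau^2\le(1-5\eta)s^2$, so $\bar\Phi(\tau)\ge e^{-(1-4\eta)s^2/2}$ once $L$ is large. Thus $a\ge\tau$ outside the event in Lemma 2. Since $\rho_{X'}$ is nondecreasing and at least 1, we obtain
$$\frac1{\operatorname{vol}Q}\,\mathbb E_{h,G}\int\#\{A:A\cap f_{u,G}(C)\ne\emptyset\}\,du\ \ge\ 1+(1-\eta)\big(\rho_{X'}(\tau)-1\big).\tag{6}$$

For fixed $G$, the integrand is at most $|h(f_{u,G}(C))|$. It vanishes unless $u$ lies in a union of $m$ translates of $Q$. The volume of this union, divided by $\operatorname{vol}Q$, is at most $m$ and tends to 1 as $Q$ grows. By Claim 1 and dominated convergence, the upper limit of the left side of (6) is at most $1+(1+\eta)(N-1)$. The claim follows. ∎

**Putting the estimates together.** Let $\tau'=(1-4\eta)s$ and $y=W(\tau'X')$. By (5) and Lemma 1(a), $y\le W(C')\le e^{\delta_1L}$. Also $(\tau-\tau')^2/2=\eta^3L/2$. For $\delta_1\le\eta^3/12$ and large $L$, Lemma 3 therefore gives $\rho_{X'}(\tau)-1\ge(1-\eta)(y-1)$. Claim 2 now yields
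$$N\ge1+(1-3\eta)(y-1)\ge y^{1-3\eta}.$$

By Lemma 1(d), $y\ge W(sX')^{(1-4\eta)^2}$. For small $\delta_1$ and large $L$, we have $(1-\eta)^2\eta\sqrt L\ge K_\eta\sqrt{1+\delta_1L}$. By (5), Lemma 4 then applies to the map $(1-\eta)^2x\mapsto se_x$ on the set $(1-\eta)^2C'$. Together with Lemma 1(d), it gives
$$W(sX')\ge W\big((1-\eta)^2C'\big)^{1-\eta}\ge W(C')^{(1-\eta)^5}.$$
Multiplying the exponents, $N\ge W(C')^{1-16\eta}$. Since $W(C')>1$, this is strictly larger than $W(C')^{1-\varepsilon}$. ∎

## 5 Proof of Lemma 2

A weaker version is easy to obtain. The sum $\sum_A\pi_A(u)^2$ is the collision probability of two samples from the cloud, and one can bound it and apply Markov's inequality. This loses a factor of 2 in the exponent. To avoid the loss, we work with truncated square roots of the functions $\pi_A$.

Sample $(h,A,u)$ from the probability measure $\Pr(dh)\,\pi_A(u)\,du/\operatorname{vol}Q$, and write $\mathbb E_*$ and $\Pr_*$ for the resulting expectation and probability. Let
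$$V=\ln\frac1{\pi_A(u)},\qquad H=\frac{(1-\eta)^2s^2}2,\qquad\alpha=\Pr\nolimits_*[V\le(1-2\eta)H].$$
Since $(1-2\eta)H\ge(1-4\eta)s^2/2$, it suffices to show that $\alpha\le\eta$. Suppose instead that $\alpha>\eta$.

Choose a $C^1$ function $\omega:[0,\infty)\to[0,1]$ that equals 1 up to $(1-2\eta)H$, vanishes from $(1-\eta)H$ on, and satisfies $|\omega'|\le2/(\eta H)$. Define
$$\zeta_A=\sqrt{\pi_A}\;\omega\big(\ln(1/\pi_A)\big).$$
These functions are $C^1$ and compactly supported. Put
$$Z=\frac{\mathbb E\sum_A\int\zeta_A^2}{\operatorname{vol}Q},\qquad D=\frac{\mathbb E\sum_A\int|\nabla\zeta_A|^2}{\operatorname{vol}Q}.$$
Then $Z=\mathbb E_*\,\omega(V)^2\ge\alpha>\eta$. We bound $D$ from both sides.

**Claim 1.** $D\le\dfrac d{2s^2}\,\mathbb E_*\big[V\,(\omega(V)-2\omega'(V))^2\big]$.

*Proof of claim.* We use the standard level-one inequality. For an event $\mathcal E$ determined by $g$, Jensen's inequality gives $\exp\langle\theta,\mathbb E[g\mid\mathcal E]\rangle\le e^{|\theta|^2/2}/\Pr[\mathcal E]$ for every $\theta$. Hence $|\mathbb E[g\mid\mathcal E]|^2\le2\ln(1/\Pr[\mathcal E])$.

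If $\mathcal E$ is the event defining $\pi_A(u)$, then $\nabla\pi_A=(\sqrt d/s)\,\pi_A\,\mathbb E[g\mid\mathcal E]$. So $|\nabla\pi_A|^2\le2d\,\pi_A^2V/s^2$. The claim now follows from
$$\nabla\zeta_A=\frac{\nabla\pi_A}{2\sqrt{\pi_A}}\,\big(\omega(V)-2\omega'(V)\big).\qquad∎$$

**Claim 2.** $D\ge(1-\eta)^2\,dZ/4$.

*Proof of claim.* First suppose that $q>0$. Let $P_t$ denote convolution with the Gaussian measure of covariance $(t/d)I_d$, and take $t=R^2/(1-\eta)$. The Fourier multiplier of $P_t$ is $e^{-t|\xi|^2/(2d)}$. Apply Jensen's inequality to the probability density proportional to $\mathbb E\sum_A|\hat\zeta_A(\xi)|^2$. By Plancherel's theorem,
$$Z\exp\Big(-\frac{tD}{2dZ}\Big)\le\frac{\mathbb E\sum_A\langle\zeta_A,P_t\zeta_A\rangle}{\operatorname{vol}Q}.$$

The truncation ensures that $0\le\zeta_A\le e^{H/2}\pi_A$, and $\pi_A=P_{s^2}\mathbf 1_A$. So the right side is at most
$$e^H\,\frac{\mathbb E\sum_A\langle\mathbf 1_A,P_{t+2s^2}\mathbf 1_A\rangle}{\operatorname{vol}Q}\le e^H\big(q+\Pr[\chi_d^2<(1-\eta)d]\big)\le2e^{H-L}.$$
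The first inequality uses the separation property. The second uses $\Pr[\chi^2_d<(1-\eta)d]\le e^{-\eta^2d/4}\le q$.

Since $Z>\eta$ and $H\le\eta L/2$, for large $L$ we get
$$\frac{tD}{2dZ}\ge L-H-\ln(2/\eta)\ge(1-\eta)L.$$
Substituting $t=8L/(1-\eta)$ proves the claim in this case.

Now suppose that $q=0$, so that $d=2L$ and $R=2\sqrt d$. By Fubini's theorem, almost surely almost every pair of points in a bucket is at distance less than $R$. The density points of a bucket $A$ then form a set of diameter at most $R$. By the isodiametric inequality, $\operatorname{vol}A\le\operatorname{vol}B(0,\sqrt d)$.

The function $\zeta_A$ is supported where $\pi_A>e^{-H}$. This set has volume at most $e^H\operatorname{vol}A$. As $H\le\eta d/4$, that is at most the volume of a ball of radius $r=e^{\eta/4}\sqrt d$. The Faber–Krahn inequality states that any such function satisfies
$$\int|\nabla\zeta_A|^2\ge(j/r)^2\int\zeta_A^2,$$
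where $j\ge d/2-1$ is the first positive zero of the Bessel function $J_{d/2-1}$. For $d\ge4/\eta$,
$$(j/r)^2\ge(1-2/d)^2e^{-\eta/2}\,d/4\ge(1-\eta)^2d/4.$$
Summing over the buckets and taking expectations proves the claim. ∎

The two claims imply that
$$\mathbb E_*\big[V(\omega(V)-2\omega'(V))^2-H\omega(V)^2\big]\ge0.$$
The expression in brackets is at most $-2\eta H$ when $V\le(1-2\eta)H$, and it is zero when $V\ge(1-\eta)H$. In between, with $\beta=4/(\eta H)$, it is at most
$$(1-\eta)H(\omega+\beta)^2-H\omega^2\le H\beta^2/\eta,$$
because $(\omega+\beta)^2\le\omega^2/(1-\eta)+\beta^2/\eta$. Therefore $2\eta H\alpha\le H\beta^2/\eta$, which gives $\alpha\le8/(\eta^4H^2)$. For large $L$ this contradicts $\alpha>\eta$. ∎

## 6 Proof of Lemma 3

We first prove monotonicity, and then write $W$ as an average of $\rho=\rho_X$. Let $M=\max_{e\in X}\langle g,e\rangle$. The maximizer is almost surely unique, so
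$$\rho(a)=\sum_{e\in X}\Pr\big[M=\langle g,e\rangle\ \big|\ \langle g,e\rangle\ge a\big].$$
Fix $e$ and write $g=\xi e+g'$, where $g'\perp e$ is independent of $\xi$. Then $e$ is a maximizer exactly when
$$\langle g',e'\rangle\le\xi\,(1-\langle e,e'\rangle)\quad\text{for all }e'\in X.$$
This event is increasing in $\xi$. Hence each term of the sum is nondecreasing in $a$.

For $t>0$, formula (2) and integration by parts give
$$W(tX)=e^{-t^2/2}\,\mathbb E\,e^{tM}=\int_{\mathbb R}\rho(a)\,\nu_t(a)\,da,\qquad\nu_t(a)=t\,e^{ta-t^2/2}\,\bar\Phi(a).$$
Taking $X$ to be a single point shows that $\nu_t$ is a probability density. For $a\ge\tau$,
$$\frac{\nu_{\tau'}(a)}{\nu_\tau(a)}\le\exp\Big(-(\tau-\tau')\tau+\frac{\tau^2-\tau'^2}2\Big)=e^{-(\tau-\tau')^2/2}.$$
Split the integral $y-1=\int(\rho-1)\nu_{\tau'}$ at $\tau$. Since $\rho-1$ is nonnegative and nondecreasing,
$$y-1\le\rho(\tau)-1+e^{-(\tau-\tau')^2/2}\big(W(\tau X)-1\big).$$
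By Lemma 1(d), $W(\tau X)-1\le y^4-1\le4y^3(y-1)$. Rearranging proves the lemma. ∎

## 7 Proof of Lemma 4

We extract pieces of $C$ that are small and far apart, and show that their contributions to $W$ nearly add up. Write $W=W(C)$, and set
$$J=\lceil2/\eta\rceil,\qquad r^2=8\ln(4W/\eta).$$
Choose $K_\eta$ so that $K_\eta\sqrt{1+\ln W}\ge2Jr$ for all $W\ge1$.

**Claim 1.** There are subsets $C_1,C_2,\dots$ of $C$, each of diameter at most $2Jr$ and at mutual distance at least $r$, such that $\sum_jW(C_j)\ge W^{1-\eta/2}$.

*Proof of claim.* We use region growing [Awe85], with $W$ in the role of volume. Pick a remaining point $x$, and let $B_i$ be the set of remaining points within distance $ir$ of $x$. We have $W(B_0)=1$ and $W(B_J)\le W$. So some $i<J$ satisfies $W(B_{i+1})\le W^{1/J}W(B_i)$. Keep $B_i$ as a piece, delete $B_{i+1}$, and repeat.

The pieces have the required diameters and distances. The deleted sets cover $C$, so subadditivity gives $W\le W^{1/J}\sum_jW(C_j)$. ∎

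Let $A_j=\psi(C_j)$. The map $\psi$ does not decrease distances inside a piece, so $W(A_j)\ge W(C_j)$ by Lemma 1(a). The sets $A_j$ are still at mutual distance at least $r$. Define $F_j(z)=\max_{x\in A_j}\varphi(z-x)$.

**Claim 2.** For $j\ne k$, we have $\int\min\{F_j,F_k\}\le e^{-r^2/8}\,W(A_j)W(A_k)$.

*Proof of claim.* Bound the minimum by the geometric mean, and use
$$\sqrt{\varphi(z-x)\varphi(z-y)}=e^{-|x-y|^2/8}\,\varphi\Big(z-\frac{x+y}2\Big).$$
The integral is then at most $e^{-r^2/8}\,W((A_j+A_k)/2)$. The set $(A_j+A_k)/2$ is a 1-Lipschitz image of $A_j\times A_k$, so Lemma 1(a) completes the proof. ∎

If some $W(A_j)\ge W^{1-\eta/2}$, we are done. Otherwise take a minimal subfamily whose sum $\Sigma=\sum_jW(A_j)$ is at least $W^{1-\eta/2}$. It has at least two members, and $2\le\Sigma\le2W$. For this subfamily, integrate the pointwise inequality
$$\max_jF_j\ge\sum_jF_j-\sum_{j<k}\min\{F_j,F_k\}.$$
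By Claim 2,
$$W(\psi(C))\ge\Sigma-\tfrac12e^{-r^2/8}\,\Sigma^2\ge(1-\eta/4)\Sigma.$$
Finally, $1-\eta/4\ge2^{-\eta/2}\ge\Sigma^{-\eta/2}$. Hence $W(\psi(C))\ge\Sigma^{1-\eta/2}\ge W^{1-\eta}$. ∎

## 8 Proofs of the corollaries

By Lemma 1(a), the bounds of Theorem 1 hold for every 1-Lipschitz image of $C$. They are therefore upper bounds on $N(C)$.

*Proof of Corollary 1.* In (a), the hypotheses of Theorem 2 eventually hold for each fixed $\varepsilon$, and eventually $W(\lambda C)\le e^{\delta L}$. The two theorems then give the result.

For the lower bound in (b), let $\delta$ correspond to $\varepsilon=1/2$. Concatenate $k=\lceil1/(\delta\ln2)\rceil$ independent copies of $h$. The result is $(R,q^k)$-separating, and its expected number of values on a set $C'$ is at most $(\mathbb E|h(C')|)^k$. Its scale parameter is $\sqrt k\,\lambda\ge\lambda$. Theorem 2 gives
$$N(C)^k\ge\min\{W(\lambda C)^{1/2},\ e^{\delta kL}\}.$$

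For the upper bound, Theorem 1 gives $N(C)\le W(\lambda C)^K$. We can also follow an $(R,q/2)$-separating hash by a uniformly random map into $\lceil2/q\rceil$ bins, as in the two-step hashing of [BW18]. The result is $(R,q)$-separating, so $\ln N(C)\le\ln\lceil2/q\rceil\le3L$. ∎

*Proof of Corollary 2.* By Jung's theorem, after a translation $\lambda C$ lies in $B(0,a)$, where $a=\lambda\sigma/\sqrt2=\sqrt{2I}$. For $p\ge1$, bounding the maximum in (2) by an $\ell_p$ norm and applying Jensen's inequality gives
$$W(\lambda C)\le m^{1/p}\,e^{(p-1)I}.$$
Taking $p=\max\{1,\sqrt{\ln m/I}\}$ yields $\ln W(\lambda C)\le\kappa$. Theorem 1 now gives the upper bound.

For the lower bound, let $I'=\min\{I,\ln m\}$. Choose $C$ so that $\lambda C$ consists of $m$ orthogonal vectors of length $\sqrt{2I'}$. Then $\operatorname{diam}C\le\sigma$. Since $\kappa\le\ln m$, we have $m\to\infty$. Lemma 1(b) gives
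$$\ln W(\lambda C)\ge(1-o(1))\,2\sqrt{I'\ln m}-I'=(1-o(1))\,\kappa.$$
Now apply Theorem 2. ∎

*Proof of Corollary 3.* Theorem 1 and Lemma 1(b) give $N(C)\le e^{K\lambda w(C)}$, which proves the first assertion. Conversely, suppose that $N(C)\le3/2$, and apply Theorem 2 with $\varepsilon=1/10$. Since $e^{\delta L}\ge e>3/2$, we obtain $W(\lambda C)\le(3/2)^{10/9}<7/4$. Lemma 1(c) then gives $\lambda w(C)\le K$, which proves the second assertion. ∎
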